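# Revenue-Guaranteeing Bandits without Sufficient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main guarantees of Baudry et al. (2024) for bandits with a minimum revenue per arm: the upper bounds on the excess regret and constraint violation of the algorithms DOC and SPOC. The original analysis first shows that each constrained arm is sampled at a linear rate with high probability. We replace this step with one elementary inequality in expectation, from which each bound follows by choosing a threshold. The algorithms are unchanged, the assumptions are weaker, and several bounds improve. Two claims of the original SPOC theorem are false as printed. One omits a factor $\sqrt{\log(1/\rho)}$, where $\rho$ is the feasibility gap. The other compares the violations of the two algorithms, rather than their upper bounds. We give two-armed counterexamples and prove the corrected claims.

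## 1 INTRODUCTION

### 1.1 Preliminaries

In a revenue-guaranteeing bandit, the learner owes each arm a prescribed expected reward per round, and spends the remaining probability on maximizing its own reward. The sampling rate owed to an arm depends on its unknown mean, so it has to be learned.

**Motivation** Baudry et al. (2024), cited below as [B], show that an optimistic algorithm (DOC) has bounded excess regret when all arms are constrained. Their main result is that a switching algorithm (SPOC) keeps the worst-case violation guarantee of DOC and has bounded violation on strictly feasible problems. These are their Theorems 1 and 2. The difficulty is a circular dependence: the sampling rate of an arm depends on its confidence interval, which depends on its past sampling rate. We show that a very crude lower bound on this rate is enough, because it only enters through a logarithm.

**Setting and notation** There are $K\ge2$ arms with nonnegative means $\mu_k$ and known revenue targets $\lambda_k\ge0$. Arm 1 is optimal, $\Delta_k=\mu_1-\mu_k$, and $\Delta_{\max}=\max_k\Delta_k$. At round $t$, given the history $\mathcal H_{t-1}$, the learner pulls $A_t=k$ with probability $p_{k,t}$ and observes an independent reward from that arm. Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds. We fix a horizon $T>K$, unknown to the learner.

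Write $\mathcal S=\{k:\lambda_k>0\}$ and $\Lambda=\sum_k\lambda_k$. The rate owed to arm $k$ is $p_k^\star=\lambda_k/\mu_k$ if $k\in\mathcal S$, and $p_k^\star=0$ otherwise.

**Definition 1** (Feasibility gap). *The feasibility gap is $\rho=1-\sum_kp_k^\star$.*

As in [B], we assume throughout that the problem is feasible, that is, $\rho\ge0$. In particular,
$$\lambda_k\le\mu_k,\qquad \Lambda\le\mu_1,\qquad \sum_k\sqrt{p_k^\star}\le\sqrt K .$$

**Evaluation** We use the per-round metrics of [B].

**Definition 2.** *The excess regret and the constraint violation are*
$$\mathcal R_T=\sum_k\Delta_k\,\mathbb E\sum_{t=1}^T(p_{k,t}-p_k^\star)_+,\qquad 
\mathcal V_T=\sum_{k\in\mathcal S}\mathbb E\sum_{t=1}^T(\lambda_k-\mu_kp_{k,t})_+ .$$

### 1.2 Comparison with the Literature

The problem-dependent bounds of [B] rest on a *sufficient sampling* lemma, which bounds $\sum_t\mathbb P(N_k(t)\le p_k^\star t/8)$ by a constant $\Gamma_k$. Its proof applies Freedman's inequality twice, first to obtain logarithmically many samples and then linearly many. It needs confidence intervals that hold over whole windows of time, and three implicitly defined characteristic times. Two further lemmas handle the base bandit and invert $t/\log^\alpha t$. The problem-independent violation bound has a separate proof by geometric waiting times, which is a precursor of the first half of our Lemma 1.

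Ben Yahmed et al. (2025) study a contextual extension, and Ben Yahmed (2026) treats general constraints. Their problem-dependent bounds use non-degeneracy of a linear program and grow at least logarithmically with $T$, so they do not give the horizon-free bounds of [B]. The former paper controls revenue errors by probability-weighted confidence widths, as we do in (4). We know of no other proof of the horizon-free bounds.

Several of our tools are known:

- Summing confidence widths over pulls is standard in the analysis of optimistic algorithms (see Auer et al., 2002; Sankararaman and Slivkins, 2020). So is exchanging a sampling probability for the indicator of a pull (see Liu et al., 2023).
- Subtracting a threshold from the width is the reverse amortization of Wang and Chen (2017), and is close to the clipping of Simchowitz and Jamieson (2019).
- Self-bounding inequalities are used in bandits by, among others, Zimmert and Seldin (2018).
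- Perrault et al. (2018) apply Jensen's inequality to the logarithm of a random horizon.

Degenne et al. (2018) obtain bounded regret with a logarithmic dependence on the rate of free observations, when this rate is exogenous. We obtain the same dependence on $p_k^\star$. The step that we believe to be new is the moment bound in the second half of Lemma 1, which replaces sufficient sampling.

### 1.3 Outline and Contributions

Section 2 recalls the algorithms. Section 3 states one lemma and the two theorems that follow from it. The complete proofs are in Appendices A and B. Apart from the validity of the confidence intervals, they use no concentration inequality.

We recover every claim of Theorems 1 and 2 of [B], up to the values of constants, with two exceptions that Theorem 3 shows to be unavoidable.

1. The violation bound of SPOC scales as $\rho^{-1}\log(1/\rho)$, where [B] states $\rho^{-1}\sqrt{\log(1/\rho)}$.
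2. SPOC satisfies the violation *bounds* of DOC, where [B] states $\mathcal V_T^{\rm SPOC}\le\mathcal V_T^{\rm DOC}$.

The shorter argument is also sharper. The horizon-free regret terms of arm $k$ gain a factor $p_k^\star$. The worst-case violation drops from $K\sqrt{T\log T}$ to $\sqrt{KT\log T}$.

## 2 ALGORITHMS

Both algorithms pull each arm once in rounds $1,\dots,K$, and we include the cost of these rounds. Afterwards they combine two components.

**Base bandit** An index policy selects $k_t\in\arg\max_k\overline{\rm UCB}_{k,t}$, with a fixed rule for ties.

**Target allocation** Each arm has a confidence interval $[{\rm LCB}_{k,t},{\rm UCB}_{k,t}]$ computed from $\mathcal H_{t-1}$. The *UCB allocation* gives $\lambda_k/{\rm UCB}_{k,t}$ to each $k\in\mathcal S$ and zero to the other arms. The *LCB allocation* is defined likewise. An allocation is *feasible* if its denominators are positive and its entries sum to at most one.

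**Algorithms** The target allocation $\widehat p_t$ is chosen as follows.

- **DOC** takes the UCB allocation if it is feasible. Otherwise it takes an arbitrary nonnegative vector of sum at most one.
- **SPOC** takes the LCB allocation if it is feasible. Otherwise it follows the rule of DOC.

In both cases, arm $k$ is pulled with probability
$$p_{k,t}=\widehat p_{k,t}+\mathbb I(k_t=k)\Big(1-\sum_j\widehat p_{j,t}\Big).\tag{1}$$

For a constant $C>0$ and $t>K$, define the width $d_{k,t}=C\sqrt{\log t/N_k(t-1)}$. Call round $t$ *accurate* if $t>K$ and, for every $k$,
$${\rm LCB}_{k,t}\le\mu_k\le{\rm UCB}_{k,t}\le{\rm LCB}_{k,t}+d_{k,t},\qquad \mu_k\le\overline{\rm UCB}_{k,t}\le\mu_k+d_{k,t}.\tag{2}$$

**Assumption 1** (Confidence bounds). *The expected number $\beta$ of inaccurate rounds $t\ge1$ is finite.*

For 1-sub-Gaussian rewards, [B] uses the intervals
$$\bar\mu_{k,t}\pm\sqrt{6(1+c)\log t/N_k(t-1)},\tag{3}$$
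where $\bar\mu_{k,t}$ is the empirical mean and $c>0$. Take $C=2\sqrt{6(1+c)}$ and $\overline{\rm UCB}={\rm UCB}$. By Hoeffding's inequality and a union bound over arms and sample sizes, a round $t>K$ is inaccurate with probability at most $2K/t^2$. Hence $\beta\le K+2$.

The same bound holds under the more general Assumption 2 of [B], which the proofs there impose on both the intervals and the base index. It asks for width at most $d_{k,t}$ and failure probability at most $t^{-2(1+c)}$. Our assumption allows any summable failure probabilities.

## 3 THEORETICAL RESULTS

Constants hidden in our $\mathcal O(\cdot)$ bounds depend only on $C$.

### 3.1 Auxiliary Results

**Revenue error** On an accurate round, $\lambda_k/{\rm UCB}_{k,t}\le p_k^\star$ for $k\in\mathcal S$, so the UCB allocation is feasible. For either algorithm we then have $\lambda_k=m\,\widehat p_{k,t}$, where $m$ is an endpoint of the confidence interval of arm $k$. Since $|m-\mu_k|\le d_{k,t}$,
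$$|\lambda_k-\mu_k\widehat p_{k,t}|\le\widehat p_{k,t}\,d_{k,t}.\tag{4}$$

**Regular rounds** Call an accurate round $t$ *regular* if at least half of the rounds $1,\dots,t$ are accurate. This event is $\mathcal H_{t-1}$-measurable. Let $\mathcal G$ be the set of regular rounds up to $T$.

Suppose that there are $B$ inaccurate rounds in total. If the $i$-th accurate round is not regular, then $i<B$. So at most $2B$ rounds are irregular. They contribute at most $2\beta\Delta_{\max}$ to $\mathcal R_T$ and at most $2\beta\Lambda$ to $\mathcal V_T$.

**Sums of widths** For $\varepsilon,\delta>0$, set
$$\ell_k(\varepsilon)=\log T\ \wedge\ 3\log\Big(1+\frac{6C^2(\mu_k+C)}{\lambda_k\varepsilon^2}\Big),\qquad n_k(\delta)=\frac{4C^2\ell_k(\delta/2)}{\delta^2},\tag{5}$$
with $\ell_k(\varepsilon)=\log T$ if $\lambda_k=0$. For $k\in\mathcal S$, both quantities are bounded uniformly in $T$.

**Lemma 1** (Sums of widths). *Run DOC or SPOC. For every arm $k$, every $\varepsilon>0$ and all random variables $0\le x_t\le p_{k,t}$,*
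$$\mathbb E\sum_{t\in\mathcal G}x_td_{k,t}\le\varepsilon\,\mathbb E\sum_{t\in\mathcal G}x_t+\frac{C^2\ell_k(\varepsilon)}{\varepsilon}.\tag{6}$$
*Moreover, for every $\delta>0$,*
$$\mathbb E\sum_{t\in\mathcal G}p_{k,t}d_{k,t}\,\mathbb I(d_{k,t}\ge\delta)\le\delta\,n_k(\delta).\tag{7}$$

The proof is in Appendix A. It runs the usual UCB computation up to the last regular round $\sigma$ at which the width exceeds $\varepsilon$, and then bounds $\mathbb E\log\sigma$.

### 3.2 Upper Bounds on $\mathcal V_T$ and $\mathcal R_T$

**Theorem 1** (Upper bounds for DOC). *Under Assumption 1,*
$$\mathcal R_T^{\rm DOC}\le \overline{\mathcal R}_T:=\min\Big\{\sum_{k:\Delta_k>0}\Delta_k\big(n_k(\Delta_k)\wedge T\big),\ 2C\sqrt{KT\log T}\Big\}+2\beta\Delta_{\max},\tag{8}$$
$$\mathcal V_T^{\rm DOC}\le2C\sum_k\sqrt{p_k^\star T\log T}+2\beta\Lambda\le2C\sqrt{KT\log T}+2\beta\Lambda.\tag{9}$$

If $\mathcal S$ is empty, SPOC coincides with DOC and has no violation. Otherwise define
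$$H=\max_{k\in\mathcal S}\frac1{\lambda_k\mu_k},\qquad Q=\sum_{k\in\mathcal S}\frac{\sqrt{p_k^\star}}{\mu_k}=\sum_{k\in\mathcal S}\frac{p_k^\star}{\sqrt{\lambda_k\mu_k}}\le\sqrt H,$$
$$\gamma_k=\frac{3\,n_k(\mu_k/2)}{2p_k^\star},\qquad L(z)=3\log\big(1+6C^2(1+C\sqrt H)z^2\big).$$

**Theorem 2** (Upper bounds for SPOC). *Under Assumption 1, $\mathcal V_T^{\rm SPOC}$ satisfies both bounds in (9), and*
$$\mathcal R_T^{\rm SPOC}\le\overline{\mathcal R}_T+\sum_{k\in\mathcal S}\Delta_k\Big(\frac{4C\sqrt{p_k^\star T\log T}}{\mu_k}+n_k(\mu_k)\Big).\tag{10}$$
*If $\rho>0$, then also*
$$\mathcal V_T^{\rm SPOC}\le\frac{8C^2\sqrt K\,Q}{\rho}\,L\Big(\frac{4Q}\rho\Big)+\Lambda\sum_{k\in\mathcal S}\gamma_k+2\beta\Lambda,\tag{11}$$
*and, with $r=\rho\wedge K^{-1/2}$,*
$$\mathcal V_T^{\rm SPOC}\le\frac{18C^2\sqrt{KH}}{r}\,L\Big(\frac{4\sqrt H}r\Big)+2\beta\Lambda.\tag{12}$$

The proofs are in Appendices B.1 and B.2. The next two remarks compare the statements with those of [B], taking $\beta\le K+2$. They are not used in the proofs.

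**Remark 1** (Regret and worst-case violation). Let $g(x)=x\log(e+x)$. The bounds of [B] involve a constant $\overline N_k^\star$ of order $g(1/(p_k^\star\Delta_k^2))$, and the constant $\Gamma_k$. The order given there for $\Gamma_k$ is at least $g(1/(p_k^\star\mu_k^2))$, as one sees by separating $\mu_k\le1$ from $\mu_k>1$.

For $k\in\mathcal S$ and $\delta\le\mu_k$, we have $1/\mu_k\le(p_k^\star\delta^2)^{-1/2}$. So (5) gives $n_k(\delta)=\mathcal O\big(p_k^\star\, g(1/(p_k^\star\delta^2))\big)$. Since $n_k$ is non-increasing,
$$n_k(\Delta_k)\vee n_k(\mu_k)=n_k(\Delta_k\wedge\mu_k)=\mathcal O\big(p_k^\star(\overline N_k^\star+\Gamma_k)\big),\qquad\gamma_k=\mathcal O(\Gamma_k).$$
Also, $n_k(\Delta_k)\le4C^2\log T/\Delta_k^2$ for every suboptimal arm. Thus (8)–(10) give the corresponding bounds of [B], and (9) no longer needs the term $\sum_k\lambda_k\Gamma_k$.

Our remainders are $\mathcal O(K\Delta_{\max})$ and $\mathcal O(K\mu_1)$, as in Theorem 1 of [B]. Theorem 2 of [B] does not display the first of these, but it is absorbed by $\sum_k\Delta_k\Gamma_k$. Indeed, $N_k(t)\le1$ for $t\le K$ forces $\Gamma_k\ge K-8/p_k^\star$, while $\Gamma_k\ge1/p_k^\star$ by [B, Eq. (13)]. Hence $K\le9\Gamma_k$.

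**Remark 2** (Bounded violation). The first term of (11) is
$$\mathcal O\big(\rho^{-1}\sqrt{KH}\,\log(e+H/\rho^2)\big).$$
The other terms are of no larger order than those of [B, Eq. (16)], which the statement in [B] leaves inside its $\mathcal O(\cdot)$. The variant (12) avoids the terms $\gamma_k$ altogether.

The bound printed in [B] has $\sqrt{\log(e\vee\rho^{-2})\log(e\vee H)}$ in place of our logarithm. The difference arises just after [B, Eq. (17)], where the inversion of $t/\log t$ is used without its logarithmic factor. With that factor restored, the argument of [B] gives the order displayed above.

### 3.3 Lower Bounds

Neither of our two corrections can be avoided.

**Theorem 3** (Counterexamples). *Let $K=2$, and use the intervals (3) with $\overline{\rm UCB}={\rm UCB}$.*

*(i) For deterministic rewards with $\mu=(2,1)$ and $\lambda=(0,1-\rho)$,*
$$\sup_T\mathcal V_T^{\rm SPOC}\ge(1-o(1))\,\frac{\log(1/\rho)}{\rho}\qquad\text{as }\rho\to0 .$$

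*(ii) There is a feasible 1-sub-Gaussian problem with $\mathcal V_3^{\rm SPOC}>\mathcal V_3^{\rm DOC}$.*

In (i), $H$ and the last two terms of (11) stay bounded. So the printed bound fails, and (11) has the exact order in $\rho$. The proof is in Appendix B.3.

## CONCLUSION

The guarantees of DOC and SPOC do not require proving that arms are sampled at a linear rate. By (4), the revenue error of an arm is at most its sampling probability times its confidence width, and Lemma 1 bounds the sum of these products. Inequality (4) holds for any estimate in the confidence interval. The proofs of (9) and (10) therefore also cover the greedy algorithm SGOC of [B]. We have not revisited the information-theoretic lower bounds of [B] or its long-term analysis of a phased algorithm.

## References

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

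[B] D. Baudry, N. Merlis, H. Richard, M. Molina, and V. Perchet. Multi-armed bandits with guaranteed revenue per arm. In *AISTATS*, PMLR 238:379–387, 2024.

A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. *arXiv:2612.35010*, 2026.

A. Ben Yahmed, H. El Ferchichi, M. Abeille, and V. Perchet. Multi-armed bandits with minimum aggregated revenue constraints. *arXiv:2510.12523*, 2025.

R. Degenne, E. Garcelon, and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. *arXiv:1807.03558*, 2018.

X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. *arXiv:2303.17110*, 2023.

P. Perrault, V. Perchet, and M. Valko. Finding the bandit in a graph: Sequential search-and-stop. *arXiv:1806.02282*, 2018.

K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst-case. *arXiv:2002.00253*, 2020.

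M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *arXiv:1905.03814*, 2019.

Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *arXiv:1703.01610*, 2017.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *arXiv:1807.07623*, 2018.

## A TECHNICAL LEMMA

*Proof of Lemma 1.* It suffices to prove
$$\mathbb E\sum_{t\in\mathcal G}p_{k,t}(d_{k,t}-\varepsilon)_+\le\frac{C^2\ell_k(\varepsilon)}\varepsilon.\tag{13}$$
Indeed, (6) then follows from $x_td_{k,t}\le\varepsilon x_t+p_{k,t}(d_{k,t}-\varepsilon)_+$. Inequality (7) follows from $d\,\mathbb I(d\ge\delta)\le2(d-\delta/2)_+$.

We use two facts. First, $\mathbb E[p_{k,t}f_t]=\mathbb E[\mathbb I(A_t=k)f_t]$ for every $\mathcal H_{t-1}$-measurable $f_t\ge0$. Second, at the successive pulls of arm $k$ after round $K$, the count $N_k(t-1)$ takes the values $1,2,\dots$

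**Summing over pulls** Let $\sigma$ be the last round $t\in\mathcal G$ with $d_{k,t}>\varepsilon$, and let $\sigma=1$ if there is none. Apply the first fact with $f_t=\mathbb I(t\in\mathcal G)(d_{k,t}-\varepsilon)_+$. Only rounds $t\le\sigma$ contribute, so on every trajectory
$$\sum_{t\in\mathcal G}\mathbb I(A_t=k)(d_{k,t}-\varepsilon)_+
\le\sum_{n\ge1}\Big(C\sqrt{\tfrac{\log\sigma}n}-\varepsilon\Big)_+
\le\int_0^\infty\Big(C\sqrt{\tfrac{\log\sigma}u}-\varepsilon\Big)_+du=\frac{C^2\log\sigma}\varepsilon .$$
It remains to show that $\mathbb E\log\sigma\le\ell_k(\varepsilon)$. Since $\sigma\le T$, we only need the second term of the minimum in (5), for $\lambda_k>0$.

**A moment of $\sigma$** Let $b=3C^2/\varepsilon^2$ and
$$Z=\sum_{t=K+1}^Tp_{k,t}\,e^{-N_k(t-1)/b}.$$
The two facts give $\mathbb EZ\le\sum_{n\ge1}e^{-n/b}\le b$.

Consider a trajectory with $\sigma>1$, and an accurate round $t\le\sigma$. Because $d_{k,\sigma}>\varepsilon$, we have $N_k(t-1)\le N_k(\sigma-1)<\frac b3\log\sigma$. Therefore
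$$e^{-N_k(t-1)/b}\ge\sigma^{-1/3}.$$
Moreover, $d_{k,t}\le C\sqrt{\log\sigma}\le C\sigma^{1/3}$, so (4) gives
$$p_{k,t}\ge\widehat p_{k,t}\ge\frac{\lambda_k}{\mu_k+d_{k,t}}\ge\frac{\lambda_k}{\mu_k+C}\,\sigma^{-1/3}.$$
Since $\sigma$ is regular, there are at least $\sigma/2$ such rounds $t$. Hence $Z\ge\frac{\lambda_k}{2(\mu_k+C)}\sigma^{1/3}$.

These bounds hold trajectory by trajectory, so $\sigma$ need not be a stopping time. Including the case $\sigma=1$ and taking expectations,
$$\mathbb E\,\sigma^{1/3}\le1+\frac{2b(\mu_k+C)}{\lambda_k}=1+\frac{6C^2(\mu_k+C)}{\lambda_k\varepsilon^2}.$$
Jensen's inequality gives $\mathbb E\log\sigma\le3\log\mathbb E\,\sigma^{1/3}$, which proves (13). ∎

## B PROOF OF THEOREMS 1–3

The irregular rounds account for the terms $2\beta\Delta_{\max}$ and $2\beta\Lambda$ (Section 3.1). In B.1 and B.2 we therefore consider only rounds in $\mathcal G$.

### B.1 Proof of Theorem 1

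**Constraint violation** Fix $k\in\mathcal S$. The arm has no violation when $\widehat p_{k,t}\ge p_k^\star$. So (4) gives
$$(\lambda_k-\mu_kp_{k,t})_+\le(\widehat p_{k,t}\wedge p_k^\star)\,d_{k,t}.\tag{14}$$
Apply (6) with $x_t=\widehat p_{k,t}\wedge p_k^\star$ and the threshold $\varepsilon_k=C\sqrt{\log T/(p_k^\star T)}$. The expected violation of arm $k$ is at most
$$\varepsilon_kp_k^\star T+\frac{C^2\log T}{\varepsilon_k}=2C\sqrt{p_k^\star T\log T}.$$
This proves (9) for both algorithms.

**Excess regret** The contribution of arm $k$ is at most $\Delta_k(X_k+Y_k)$, where
$$X_k=\mathbb E\sum_{t\in\mathcal G}(p_{k,t}-\widehat p_{k,t}),\qquad Y_k=\mathbb E\sum_{t\in\mathcal G}(\widehat p_{k,t}-p_k^\star)_+ .$$
Suppose that $\Delta_k>0$. If $p_{k,t}>\widehat p_{k,t}$, then $k_t=k$, and (2) yields
$$\mu_k+d_{k,t}\ge\overline{\rm UCB}_{k,t}\ge\overline{\rm UCB}_{1,t}\ge\mu_1 .$$
Thus $d_{k,t}\ge\Delta_k$ on these rounds, and (7) with $\delta=\Delta_k$ gives $X_k\le n_k(\Delta_k)$.

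In particular, $\Delta_kX_k\le2C\sqrt{X_k\log T}$. Since $\sum_kX_k\le T$, Cauchy–Schwarz gives $\sum_k\Delta_kX_k\le2C\sqrt{KT\log T}$. So for both algorithms, $\sum_k\Delta_kX_k$ is at most the minimum in (8).

On accurate rounds DOC has $\widehat p_{k,t}\le p_k^\star$. Hence $Y_k=0$, which proves (8). ∎

### B.2 Proof of Theorem 2

Appendix B.1 already proves (9) and bounds $\sum_k\Delta_kX_k$ for SPOC.

**Excess regret** We have $Y_k=0$ for $k\notin\mathcal S$. For $k\in\mathcal S$, use (4), and then (6) with $x_t=\widehat p_{k,t}$:
$$\mu_kY_k\le\mathbb E\sum_{t\in\mathcal G}\widehat p_{k,t}d_{k,t}\le\varepsilon\,(p_k^\star T+Y_k)+\frac{C^2\ell_k(\varepsilon)}\varepsilon .$$
Take $\varepsilon=\varepsilon_k\wedge(\mu_k/2)$. Then $\varepsilon Y_k\le\mu_kY_k/2$ and $\varepsilon p_k^\star T\le C\sqrt{p_k^\star T\log T}$. The last term is at most $C\sqrt{p_k^\star T\log T}$ if $\varepsilon=\varepsilon_k$, and equals $\mu_kn_k(\mu_k)/2$ otherwise. Rearranging,
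$$Y_k\le\frac{4C\sqrt{p_k^\star T\log T}}{\mu_k}+n_k(\mu_k),$$
which proves (10).

**Constraint violation** Let $\rho>0$. All arm indices below range over $\mathcal S$. For a random set $I\subseteq\mathcal G$, put
$$W_k(I)=\mathbb E\sum_{t\in I}(\widehat p_{k,t}\wedge p_k^\star)\,d_{k,t}.$$
By (14), the expected violation on $I$ is at most $\sum_kW_k(I)$.

For $z>0$, apply (6) with $x_t=\mathbb I(t\in I)(\widehat p_{k,t}\wedge p_k^\star)$ and $\varepsilon=1/(z\sqrt{p_k^\star})$. Since $1/\mu_k\le\sqrt H$, we have $\ell_k(\varepsilon)\le L(z)$, and so
$$W_k(I)\le\sqrt{p_k^\star}\,\Big(\frac{\mathbb E|I|}z+C^2zL(z)\Big).\tag{15}$$

When the LCB allocation is feasible on an accurate round, $\widehat p_{k,t}\ge p_k^\star$ for all $k$ and there is no violation. Split the other rounds of $\mathcal G$ into two sets. The set $I_0$ contains those with $d_{k,t}\ge\mu_k/2$ for some $k$, and $I_1$ contains the rest.

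*Rounds in $I_0$.* If $d_{k,t}\ge\mu_k/2$, then (4) gives $\lambda_k\le p_{k,t}(\mu_k+d_{k,t})\le3p_{k,t}d_{k,t}$. By (7) with $\delta=\mu_k/2$,
$$\mathbb E|I_0|\le\sum_k\frac3{\lambda_k}\cdot\frac{\mu_k}2\,n_k(\mu_k/2)=\sum_k\gamma_k .$$
Each of these rounds costs at most $\Lambda$, which gives the second term of (11).

*Rounds in $I_1$.* Here SPOC uses $\widehat p_{k,t}=\lambda_k/{\rm UCB}_{k,t}\le p_k^\star$. By (2), ${\rm LCB}_{k,t}\ge\mu_k/2\ge d_{k,t}$, so ${\rm UCB}_{k,t}\le2\,{\rm LCB}_{k,t}$. Infeasibility of the LCB allocation then gives
$$\rho<\sum_k\Big(\frac{\lambda_k}{{\rm LCB}_{k,t}}-p_k^\star\Big)=\sum_k\frac{\lambda_k}{{\rm LCB}_{k,t}}\cdot\frac{\mu_k-{\rm LCB}_{k,t}}{\mu_k}\le2\sum_k\frac{\widehat p_{k,t}d_{k,t}}{\mu_k}.$$
Sum over $I_1$, take expectations and use (15). With $M=\mathbb E|I_1|\le T$,
$$\rho M\le2\sum_k\frac{W_k(I_1)}{\mu_k}\le2Q\Big(\frac Mz+C^2zL(z)\Big).$$
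For $z=4Q/\rho$, this rearranges to $M/z\le C^2zL(z)$. Substituting back into (15),
$$\sum_kW_k(I_1)\le2C^2\sqrt K\,zL(z).$$
This is the first term of (11), so (11) is proved.

For (12), bound the cost of $I_0$ by (15) instead, with $z=4\sqrt{KH}$. Since $\gamma_k\le24C^2HL(4\sqrt H)$, we get
$$\sum_kW_k(I_0)\le10C^2K\sqrt H\,L(4\sqrt{KH}).$$
Add the cost of $I_1$, and use $Q\le\sqrt H$ and $1/r=\rho^{-1}\vee\sqrt K$. ∎

### B.3 Proof of Theorem 3

**Part (i)** Let $T=\lfloor\rho^{-2}\log(1/\rho)\rfloor$, with $\rho$ small enough that $T\ge3\vee\rho^{-1}$. The interval of arm 2 is $1\pm w_t$, where $w_t^2=6(1+c)\log t/N_2(t-1)$. For $3\le t\le T$,
$$w_t^2\ge\frac{6\log t}t\ge\frac{6\log T}T>\rho^2 .$$
Thus ${\rm LCB}_{2,t}<\lambda_2$, and SPOC uses the UCB allocation in all these rounds.

If $k_t=2$, then $1+w_t\ge2$, so $N_2(t-1)\le6(1+c)\log T$. Arm 2 is then pulled with probability one, because $\lambda_1=0$. Hence there are at most $6(1+c)\log T$ such rounds.

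In every other round, $p_{2,t}=(1-\rho)/(1+w_t)$, and the violation is at least $\rho(1-\rho)/(1+\rho)$. Therefore
$$\mathcal V_T^{\rm SPOC}\ge\frac{\rho(1-\rho)}{1+\rho}\big(T-2-6(1+c)\log T\big)=(1-o(1))\frac{\log(1/\rho)}\rho .$$

**Part (ii)** Let $w=\sqrt{6(1+c)\log3}$. Arm 1 has law $\mathcal N(8w,1)$, arm 2 always pays $4w$, and $\lambda=(4w,2w)$. Then $p^\star=(1/2,1/2)$.

Give both algorithms the same rewards in the two initial rounds. At round 3, the interval of arm 2 is $[3w,5w]$. The LCB allocation is feasible exactly when ${\rm LCB}_{1,3}\ge12w$, which has positive probability. Outside this event, the two algorithms agree.

On this event, $k_3=1$. SPOC samples from $(1/3,2/3)$, with violation $4w/3$. DOC samples from $(3/5,2/5)$, with violation $2w/5$. Hence $\mathcal V_3^{\rm SPOC}>\mathcal V_3^{\rm DOC}$. ∎
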